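# Estimation of the error of a regression fit from the central shape of its residuals

Claude

*Autonomous unpublished manuscript*

**Abstract** Consider a regression model whose errors are independent of the covariates and have an unknown symmetric density behaving at 0 like $|u|^{\zeta-1}$, up to a power remainder. Let $\zeta$ range over a given compact set free of odd integers. We show that $n$ held-out residuals determine the distribution of the absolute error of a fitted function, at scales down to order $n^{-1/\zeta}$. It suffices that the fit be uniformly consistent at some unknown polynomial rate; for $\zeta>1$ the accuracy also depends on a moment of its error. Under a uniform design in dimension $d$, we obtain bands which cover all but a prescribed fraction of the regression function and are honest over every Hölder ball. They adapt up to any prescribed smoothness if $\zeta\le2$, and up to smoothness $d/(\zeta-2)$ if $\zeta>2$. Their width has optimal order if $\zeta<4$. At $\zeta=1$ no such band shrinks uniformly at a polynomial rate. Finally, for any known error density whose Hellinger modulus satisfies a mild growth condition, we give a necessary and sufficient condition for the error of a fit to be measurable down to the parametric rate.

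**Keywords** Adaptive confidence band · Centre exponent · Deconvolution · Hellinger distance · Hill estimator · Regression

## 1 Introduction

Consider independent observations $(Y_i,X_i)$ from the model $Y_i=m(X_i)+U_i$, in which $X_i$ has distribution $F_X$, and $U_i$ is independent of $X_i$ with distribution $F$. For $K\ge1$, let $\mathcal F_K$ be the class of symmetric distributions having on $[-1/K,1/K]$ a density $f$ such that

$$\left|\frac{2f(u)}{A\zeta|u|^{\zeta-1}}-1\right|\le K|u|^{1/K}\tag{1}$$

for some $A,\zeta\in[1/K,K]$. The tails of $F$ are unrestricted. The number $\zeta$ is the centre exponent studied by Lai and Lee (2013). Condition (1) is a density counterpart of their second-order condition, of the type used by Hall and Welsh (1984). It holds for normal laws, with $\zeta=1$, and for reflected gamma and double Weibull laws of any shape $\zeta$.

Lai and Lee (2013) estimate $\zeta$ by applying the method of Hill (1975) to small residuals from a linear fit. Their purposes are to diagnose the regression model and to find fits which converge unusually fast. They close with a warning that a wrong regression function can destroy the central shape. We use this sensitivity to measure how wrong a fit is. For a fitted function $\hat m$, obtained by any method, put

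$$g=m-\hat m,\qquad Q(t)=F_X\{x:|g(x)|>t\}.\tag{2}$$

The band $\hat m\pm t$ misses $m$ on a fraction $Q(t)$ of the design. To know $Q$ is thus to know the accuracy of the fit.

Under normal errors such knowledge is largely unattainable. A confidence ball valid for all $m$ has radius of order at least $n^{-1/4}$ (Li 1989), and it cannot shrink uniformly if the variance is unknown (Baraud 2004). If a minimal smoothness $s_0$ is given, then in the white noise model the radius can adapt only up to smoothness $2s_0$: see Cai and Low (2006) and Robins and van der Vaart (2006). Cai et al. (2014) find the same range for bands which cover most points, and Aronow and Lopatto (2026) obtain it in binary regression with a rough design density. The usual way past this limit is to restrict $m$, for example to self-similar functions (Giné and Nickl 2010).

Condition (1) places the self-similarity in the errors instead. Residuals which are small, but much larger than $g$, identify $A$ and $\zeta$. Extrapolation then predicts the pattern of the very smallest errors, and the departure of the residuals from this pattern can be deconvolved. The Fourier transform of $|u|^{\zeta-1}$ vanishes away from the origin only if $\zeta$ is an odd integer, so the familiar case $\zeta=1$ is an exceptional one.

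We develop this idea into an upper confidence curve for $Q$ which is sharp to any given tolerance. The curve leads to adaptive bands which require neither $F$ nor a minimal smoothness. We then ask which error laws allow such conclusions when the singularity need not be central or of power type. For known $F$, under a growth condition, they are exactly the laws for which the Hellinger distance between shifts grows strictly less than linearly.

Work on irregular errors has mostly concerned point estimation. Ibragimov and Has'minskii (1981) treat location models. Lai and Lee (2005) and Compton and Schramm (2026) treat linear regression. Jirak et al. (2014) and Baraud et al. (2017) treat nonparametric regression, the former using an estimated extreme value index. Closest to our problem is the work of Reiß and Wahl (2019). In a Poisson boundary model with known intensity and given Hölder smoothness, they estimate and test $L_p$ norms faster than the boundary itself can be estimated.

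Section 2 states the results. Section 3 describes the algorithm for the adaptive band. Section 4 discusses the scope of the findings. Proofs are given in the Appendix.

## 2 Theory

Let $\hat m$ be computed from a training sample, on which we condition. Let $\hat U_i=Y_i-\hat m(X_i)=U_i+g(X_i)$, $i=1,\ldots,n$, be its residuals in an independent validation sample. Write $N(t)=\#\{i:|\hat U_i|\le t\}$ and $\tau=\exp(-\sqrt{\log n})$. Define

$$\hat\zeta=N(\tau)\Big\{\sum_{i:|\hat U_i|\le\tau}\log\frac{\tau}{\max(|\hat U_i|,\tau^2)}\Big\}^{-1},\qquad \hat N(t)=N(\tau)(t/\tau)^{\hat\zeta}.\tag{3}$$

These are a truncated Hill estimator and the extrapolation of Weissman (1978).

Fix a tolerance $\delta\in(0,1/4]$ and a compact set $Z\subset(0,\infty)$ containing no odd integer. Let $Z'\subset(0,\infty)$ be a compact neighbourhood of $Z$ with the same property. Let $\chi$ be smooth, even and nonincreasing on $[0,\infty)$, with $\mathbf 1_{[-1+\delta,1-\delta]}\le\chi\le\mathbf 1_{[-1,1]}$, and let $\chi^*$ be its Fourier transform. Put

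$$T_\zeta\psi(x)=\frac\zeta2\int\psi(x+u)|u|^{\zeta-1}\,du,\qquad w_\zeta=T_\zeta\mathbf 1_{[-1,1]}.$$

In the manner of Stefanski and Carroll (1990), define the deconvolution kernel

$$\phi_\zeta(y)=\frac{\mathbf 1\{|y|\le M\}}{2\pi\Gamma(\zeta+1)\cos(\pi\zeta/2)}\int e^{iy\xi}|\xi|^\zeta\chi^*(\xi)\{1-\chi(R\xi)\}\,d\xi.\tag{4}$$

**Lemma 1** *There exist $R,M\ge1$ such that $|T_\zeta\phi_\zeta-\chi|\le\delta w_\zeta/2$ everywhere, for all $\zeta\in Z'$. The map $\zeta\mapsto\phi_\zeta$ is continuous on $Z'$ in the supremum norm.*

Fix such $R$ and $M$, and set

$$S(t)=1+2\delta+\hat N(t)^{-1}\sum_{i=1}^n\big[2\delta\,\mathbf 1\{|\hat U_i|\le t\}-\phi_{\hat\zeta}(\hat U_i/t)\big].$$

Let $t_j=\tau^3(1-\delta)^j$ and $\lambda\ge1$. Put $\hat Q(t)=0$ for $t\ge\tau^3$. For $t\in[t_j,t_{j-1})$, $j\ge1$, put $\hat Q(t)=S(t_j)$ if $\hat\zeta$ is defined, $\mathrm{dist}(\hat\zeta,Z)\le1/\log n$ and $\hat N(t_j)\ge\lambda$. Otherwise put $\hat Q(t)=1$. Write $q=\max(\zeta-1,0)$, with the convention $0^0=1$.

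**Theorem 1** *There are constants $C_Z$, depending only on $Z$, and $C_0\ge1$, depending only on $Z$ and $\delta$, with the following property. Assume that $F\in\mathcal F_K$, $\sup|g|\le\tau^3$ and $n\ge n_0(K,Z,\delta)$. Then, with probability at least $1-C_0/\lambda-1/n$,*

(i) *$Q(t)\le\hat Q(t)$ for all $t>0$;*

(ii) *if $\zeta\in Z$, then for all $t\ge2\{2\lambda/(An)\}^{1/\zeta}$,*
$$\hat Q(t)\le Q\big((1-2\delta)t\big)+C_Z\,\delta\,\{1+\mathbb E|g(X)/t|^q\}.$$

The covariate space is arbitrary, and no smoothness of $m$ or $\hat m$ is assumed. The bound on $g$ holds eventually if the fit converges uniformly at any polynomial rate. Neither that rate nor $K$ enters the procedure.

For $\epsilon\in(0,1)$, let $r(\epsilon)=\min\{t\ge0:Q(t)\le\epsilon\}$. This is the radius which an oracle knowing $m$ would report. Let $\hat r=\min\{t:\hat Q(t)\le\epsilon\}$.

**Corollary 1** *On the event of Theorem 1 we have $\hat r\ge r(\epsilon)$. If also $\zeta\in Z$, $r(\epsilon)>0$, $\mathbb E|g(X)/r(\epsilon)|^q\le B$ and $C_Z\delta(1+B)<\epsilon$, then*
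$$\hat r\le\max\left[\frac{r\big(\epsilon-C_Z\delta(1+B)\big)}{1-2\delta},\ 2\Big(\frac{2\lambda}{An}\Big)^{1/\zeta}\right].$$

The first assertion follows from (i). The second follows by applying (ii) with $t$ equal to the displayed maximum. For $\zeta<1$ we may always take $B=1$. Since $\delta$ is arbitrary, the corollary recovers the constant in the oracle radius as well as its order.

We turn to adaptation. Let $F_X$ be uniform on $[0,1]^d$, and let $\Sigma(s,B)$ be the Hölder ball of smoothness $s$ and radius $B$. Fix $\epsilon,\alpha\in(0,1)$. A band $\hat m\pm\hat r$ based on $2n$ observations is called *honest* if

$$\liminf_{n\to\infty}\ \inf_{m\in\Sigma(s,B),\,F\in\mathcal F_K}\mathbb P\{Q(\hat r)\le\epsilon\}\ge1-\alpha\quad\text{for all }s,B>0,\ K\ge1.\tag{5}$$

Define

$$\rho_n(s,\zeta)=\begin{cases}n^{-s/(\zeta s+d)},&\zeta<2,\\ (n\log n)^{-s/(2s+d)},&\zeta=2,\\ n^{-s/(2s+d)}+n^{-1/\zeta},&\zeta>2.\end{cases}$$

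**Theorem 2** *Let $F_X$ be uniform, and fix $Z$ as above and an integer $s_1\ge1$. The band of Sect. 3 is honest. For every $s\in(0,s_1]$, $\zeta\in Z$, $B$ and $K$, it satisfies $\hat r=O_p(\rho_n(s,\zeta))$, uniformly over $m\in\Sigma(s,B)$ and over $F\in\mathcal F_K$ with exponent $\zeta$.*

**Theorem 3** *Let $F_X$ be uniform and $\epsilon,\alpha\le1/10$.*

(i) *Let $0<\zeta<4$, $\zeta\ne1$, and let $F$ have density proportional to $|u|^{\zeta-1}e^{-|u|}$. Suppose that a band satisfies (5) for this single law. Then for each $s>0$ there is $c>0$ such that*
$$\liminf_n\sup_{m\in\Sigma(s,1)}\mathbb P\{\hat r\ge c\rho_n(s,\zeta)\}\ge\tfrac15,\qquad \liminf_n\mathbb P_{m=0}\{\hat r\ge cn^{-1/\zeta}\}\ge\tfrac15.$$

(ii) *There is $K$ such that, for every honest band and every $a>0$,*
$$\liminf_n\sup_{F\in\mathcal F_K:\,\zeta=1}\mathbb P_{m=0}\{\hat r\ge n^{-a}\}\ge\tfrac15.$$

For $1\ne\zeta\le2$, therefore, an honest band can be as narrow as the error of the best estimator. For $2<\zeta<4$, $\zeta\ne3$, this is so exactly when $s\le d/(\zeta-2)$. In the latter range the law in (i) has finite Fisher information, yet $n^{-1/\zeta}$ is smaller than the normal limit $n^{-1/4}$.

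We now drop (1) and symmetry, and let $F$ be any known distribution with a density. Write $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. Let $F_t$ be the shift of $F$ by $t$, and put $h(t)=H(F,F_t)$, with $h(\infty)=\sqrt2$. The parametric rate is the scale at which $nh^2(t)\asymp1$. We assume only that, for some $a_0,C>0$,

$$h(x)\le C(x/t)^{a_0}h(t),\qquad0<x\le t\le1.\tag{6}$$

Let $G$ be the law of $g(X)$, so that the residuals form a sample from $F*G$. Let $W_1$ denote the Wasserstein distance.

**Theorem 4** *Assume that $F$ is known and satisfies (6). The following are equivalent.*

(i) *$\limsup_{t\downarrow0}h(kt)/h(t)<k$ for some integer $k\ge2$.*

(ii) *For all $\epsilon,\alpha\in(0,1/2)$ there are a constant $C$ and radii $\hat r$, computed from the residuals, such that for every $n$ and every $G$, with probability at least $1-\alpha$,*
$$Q(\hat r)\le\epsilon\quad\text{and}\quad h^2(\hat r)\le C\{\mathbb E\,h^2(g(X))+1/n\}.$$

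(iii) *For every $\delta>0$ there are $c,C>0$ such that, for every $n$ and $t\in(0,1]$, some estimator $\hat G$ satisfies*
$$\mathbb P\{W_1(\hat G,G)>\delta t\}\le C\exp\{-cnh^2(t)\}$$
*for all $G$ supported on $[-t,t]$.*

Conditions (6) and (i) hold whenever $h^2(t)\asymp t^\beta$ with $0<\beta<2$. This covers the classical examples with jumps, poles, zeros of order below 1 and cusps of order below $1/2$ (Ibragimov and Has'minskii 1981). It also allows infinitely many singular points. Condition (i) fails if the Fisher information is finite, and also if $h^2(t)\sim ct^2\log(1/t)$. Part (ii) holds in finite samples and assumes nothing about $m$ or $\hat m$.

## 3 Computational algorithm

Split the data into training and validation samples of size $n$, as in Robins and van der Vaart (2006). Take $\delta=\min\{1/4,\epsilon/(4C_Z)\}$. For $0<v\le1/4$, let $\ell_v$ be an even function with
$$\ell_v'(u)=-\{\chi(u/v)-\chi(u/v^2)\}/u.$$

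*Step 1.* Partition $[0,1]^d$ into cubes of side $1/\lceil n^{1/(2d)}\rceil$. On each cube let the pilot $\tilde m$ be the median of the training responses. Compute $\tilde\zeta$ by (3) from the training residuals of $\tilde m$, and put $j_0=d^{-1}(1-2/\tilde\zeta)\log_2n$. Set any undefined quantity to 1.

*Step 2.* For integers $0\le j\le\log_2n$ and $2\le l\le\log^2n$, put $b=2^{-j}$ and $v=2^{-l}$. Form three candidate fits. On each dyadic cube of side $b$, use its training points to choose a polynomial $P$ of degree at most $s_1$ which

(a) maximizes $\#\{i:|Y_i-P(X_i)|\le v\}$;

(b) minimizes this count; or

(c) minimizes $\sum_i\ell_v(Y_i-P(X_i))$.

Only polynomials within $\Delta$ of $\tilde m$ throughout the cube are admissible. Here $\Delta=\tau^3/2$ in (a) and (b), and $\Delta=\min(v^7,\tau^3/2)$ in (c). If none is admissible, retain $\tilde m$ on that cube.

*Step 3.* For each candidate, compute $\hat r$ from the validation sample as in Sect. 2, with $\lambda=7C_0\alpha^{-1}l^2(1+|j-j_0|)^2$.

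*Step 4.* Return the candidate with the smallest radius, together with that radius.

Fit (a) is a regression form of the mode estimator of Chernoff (1964). The reversal between (a) and (b) parallels that found by Lai and Lee (2005) for $L_p$ criteria as $\zeta$ crosses 1.

## 4 Conclusion and discussion

The central shape of the residuals measures the error of a regression fit at scales which normal errors conceal. This gives a quantitative form to the diagnostic proposed by Lai and Lee (2013). Any further fit may be added in Step 2, after clipping it to $\tilde m\pm\tau^3/2$ and reserving a fixed part of $\alpha$ for it. A linear fit with uniform error $O_p(n^{-1/\zeta})$ then receives a band of that width when the linear model holds and $\zeta\in Z$. The band remains honest when the model fails.

Our bands cover most points, and we do not claim coverage of all points. Independence of the errors and covariates is used throughout. The threshold $\tau$ was chosen for asymptotic generality, and we have not studied numerical performance or computing time. Odd exponents $\zeta\ge3$, and optimality of the term $n^{-1/\zeta}$ for $\zeta\ge4$, remain open.

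## 5 Appendix

We write $c,C$ for positive constants which may change between occurrences.

### 5.1 Proof of Lemma 1

For each fixed $M\ge1$, direct integration gives

$$T_\zeta\mathbf 1_{[-M,M]}(x)\asymp w_\zeta(x)\asymp(1+|x|)^{\zeta-1},\tag{7}$$

uniformly in $x$ and $\zeta\in Z'$. Let $\phi^\circ_\zeta$ be (4) without the indicator. Its Fourier transform vanishes near 0, so it is a Schwartz function. For fixed $R$ its seminorms are bounded over $Z'$.

Away from 0, the Fourier transform of $\zeta|u|^{\zeta-1}/2$ is $\Gamma(\zeta+1)\cos(\pi\zeta/2)|\xi|^{-\zeta}$ (Gel'fand and Shilov 1964). Hence $T_\zeta\phi^\circ_\zeta=\chi-\chi*\theta_R$, where $\theta_R(x)=R^{-1}\theta(x/R)$ and $\theta$ is the inverse transform of $\chi$. Now
$$|\chi*\theta_R(x)|\le C(R+|x|)^{-1}\le CR^{-\min(\zeta,1)}(1+|x|)^{\zeta-1}.$$
By (7) we can fix $R$ so that this is at most $\delta w_\zeta(x)/4$.

Next, $|\phi_\zeta^\circ-\phi_\zeta|(y)\le CM^{-1}(1+|y|)^{-\zeta-3}$. Splitting the integral at $|y-x|=(1+|x|)/2$ shows that
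$$\int(1+|y|)^{-\zeta-3}|y-x|^{\zeta-1}dy\le C(1+|x|)^{\zeta-1}.$$
Thus $|T_\zeta(\phi^\circ_\zeta-\phi_\zeta)|\le\delta w_\zeta/4$ for large $M$. Continuity follows from (4) by dominated convergence. ∎

### 5.2 Proof of Theorem 1

By the Dvoretzky–Kiefer–Wolfowitz inequality, the empirical distribution function of the $|U_i|$ is uniformly within $n^{-1/3}$ of its mean, with probability at least $1-1/n$. We work on this event. Since $|\hat U_i-U_i|\le\tau^3$, (1) gives
$$N(t)=\mu_t\{1+O(\tau^{1/K})\},\qquad\mu_t=nAt^\zeta,$$
uniformly over $t\in[\tau^2,\tau]$. The sum in (3) equals $\int_{\tau^2}^\tau N(t)\,dt/t$. As $\tau^{1/K}\log n\to0$, it follows that

$$\hat\zeta=\zeta+O(\tau^{1/K}),\qquad\sup_{n^{-2K}\le t\le1}|\hat N(t)/\mu_t-1|=o(1).\tag{8}$$

This step does not use independence between the fit and the sample.

If $\zeta\notin Z'$, then (8) gives $\hat Q=1$ on $(0,\tau^3)$, and the theorem holds. Assume that $\zeta\in Z'$. Since $\hat N$ is increasing and $\hat N(n^{-2K})<1$, the condition $\hat N(t_j)\ge\lambda$ implies $t_j\ge n^{-2K}$ and $\mu_{t_j}\ge\lambda/2$.

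Put $V(t)=1+\mathbb Ew_\zeta(g(X)/t)$ and $L_t(\psi)=\mu_t^{-1}\sum_i\psi(\hat U_i/t)$. Let $\psi$ be bounded and supported on $[-M,M]$, and let $t\le\tau^3$. Only errors with $|U_i|\le(M+1)\tau^3$ contribute to $L_t(\psi)$. By (1) and (7),
$$\mathbb EL_t(\psi)=\mathbb ET_\zeta\psi(g(X)/t)+o(1)\|\psi\|_\infty V(t),\qquad \mathrm{Var}\,L_t(\psi)\le C\|\psi\|_\infty^2V(t)/\mu_t.$$
For large $n$ the constant $C$ depends only on $Z$ and $\delta$.

Let $\psi_\zeta=2\delta\mathbf 1_{[-1,1]}-\phi_\zeta$. Apply Chebyshev's inequality to $L_t(\psi_\zeta)$ and $L_t(\mathbf 1_{[-M,M]})$, and recall that $V\ge1$. Each is within $\delta V(t)/4$ of its mean, except with probability $C/\mu_t$. The sum of these probabilities over the $t_j$ with $\mu_{t_j}\ge\lambda/2$ is a geometric series, bounded by $C_0/\lambda$.

Outside these exceptional events, $L_t(\mathbf 1_{[-M,M]})\le CV(t)$ at every grid point in use. By (8) and the continuity in Lemma 1, replacing $\hat N(t)$ and $\hat\zeta$ by $\mu_t$ and $\zeta$ changes $S(t)$ by $o(1)V(t)$. The bound in Lemma 1 then yields
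$$\big|S(t)-\{1-\mathbb E\chi(g(X)/t)\}-2\delta V(t)\big|\le\delta V(t).$$
Consequently, at those grid points,
$$Q(t_j)\le S(t_j)\le Q((1-\delta)t_j)+3\delta V(t_j).$$

Part (i) follows because $Q$ is nonincreasing and $Q(\tau^3)=0$. For (ii), let $t\in[t_j,t_{j-1})$ be in the stated range. Then $t_j>(1-\delta)t$, and (8) shows that $t_j$ is in use. Finally, (7) gives $3V(t_j)\le C_Z\{1+\mathbb E|g(X)/t|^q\}$. ∎

### 5.3 Proof of Theorem 2

*Honesty.* With probability tending to 1, every cube in Step 1 contains at least $c\sqrt n$ points. On each cube $m$ varies by $O(n^{-\min(s,1)/(2d)})$. Also $\mathbb P(U\le u)-1/2\ge cu^K$ for small $u>0$. Symmetry and Hoeffding's inequality, applied at $u=n^{-1/(5K)}$, give

$$\sup|\tilde m-m|\le n^{-a}\tag{9}$$

with probability tending to 1, for some $a=a(s,K,d)>0$. On this event every candidate is within $\tau^3$ of $m$, and Theorem 1 applies conditionally on the training sample. There are $O(\log^3n)$ candidates, and their values of $C_0/\lambda$ sum to at most $\alpha$. All the bands are therefore valid simultaneously with probability at least $1-\alpha-o(1)$. This proves (5).

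*Reduction of the width bound.* Write $\rho_n=\rho_n(s,\zeta)$. By the proof of (8), $j_0=d^{-1}(1-2/\zeta)\log_2n+o(1)$ with probability tending to 1. We work on this event and on (9). All values of $\lambda$ are then $O(\log^6n)$.

It suffices to find a candidate with $(\lambda/n)^{1/\zeta}=O(\rho_n)$ such that

$$Q(t/2)\le\epsilon/2,\qquad\mathbb E|g(X)/t|^q\le1,\qquad\text{at }t=C\rho_n,\tag{10}$$

with probability arbitrarily near 1 when $C$ is large. Indeed, increasing $\lambda$ can only increase the radius. We may therefore apply Theorem 1(ii) with a large constant multiple of $\lambda$, and obtain $\hat r=O_p(\rho_n)$.

Fix a cube of side $b$, and let $\|\cdot\|$ be the supremum norm on it. Let $P_0$ be a Taylor polynomial with $\|m-P_0\|\le Cb^s$. For the choices below, $P_0$ is admissible when $n$ is large.

*Case $\zeta<2$.* Take $b\asymp n^{-1/(\zeta s+d)}$ and $v\asymp\Lambda b^s$. The constant $\Lambda$ is large enough that $\|m-P_0\|\le v$. Then $\mu=nb^dv^\zeta\asymp\Lambda^\zeta$.

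Let $n_P(u)$ count the training points in the cube with $|Y_i-P(X_i)|\le u$. Admissible polynomials lie in the nonrandom set $\{P:\|P-m\|\le\tau^3\}$. For $P$ in this set and $u\in[v/2,2v]$, the count is binomial. By (1) and (7), its mean is of exact order
$$\mu\,\mathbb E\{1+|P(X)-P_0(X)|/v\}^{\zeta-1},$$
where $X$ is uniform on the cube and the constants do not depend on $\Lambda$.

Divide the set into shells $2^iv<\|P-P_0\|\le2^{i+1}v$, $i\ge0$. Shell $i$ contains a $v/2$-net of size at most $C2^{iD}$, where $D$ is the dimension of the polynomial space. Nonzero polynomials $P$ of degree at most $s_1$ satisfy $\mathbb P\{|P(X)|\le y\|P\|\}\le Cy^{1/s_1}$ (Carbery and Wright 2001). On shell $i$ the mean count is therefore at most $C\mu2^{-\gamma i}$, for some $\gamma>0$, if $\zeta<1$. It is at least $c\mu2^{i(\zeta-1)}$ if $\zeta>1$.

For $\zeta<1$ use fit (a), denoted by $\hat P$. We have $n_{P_0}(v)\ge c\mu$, except with probability $e^{-c\mu}$. If $\hat P$ lies in shell $i$, then some net point $P$ has $n_P(2v)\ge n_{P_0}(v)$. The binomial Chernoff bound gives
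$$\mathbb P\{\|\hat P-P_0\|>2^{i_0}v\}\le e^{-c\mu}+\sum_{i\ge i_0}C2^{iD}(C2^{-\gamma i})^{c\mu}.$$
For a large fixed $i_0$, this tends to 0 as $\Lambda\to\infty$. Markov's inequality, applied to the fraction of cubes on which the event occurs, proves (10).

For $1<\zeta<2$ use fit (b). If $\hat P$ lies in shell $i$, then some net point has $n_P(v/2)\le n_{P_0}(v)$. Compare both counts with half the lower bound $c\mu2^{i(\zeta-1)}$. For large $i$, Chernoff's bounds show that the event has probability at most $C2^{iD}\exp(-c\mu2^{i(\zeta-1)})$. All moments of $\|\hat P-P_0\|/v$ are thus bounded, and (10) follows by Markov's inequality.

*Case $\zeta\ge2$.* Use fit (c), and put $J=\int_{v^2}^vu^{\zeta-3}du$. For $k=1,2,3$, the derivative $\ell_v^{(k)}$ is supported on $3v^2/4\le|u|\le v$ and is bounded by $C|u|^{-k}$. Integration by parts against the leading term of (1) gives
$$\mathbb E\ell_v''(U)=A\zeta(\zeta-1)\int_0^\infty\{\chi(u/v)-\chi(u/v^2)\}u^{\zeta-3}du+O(v^{1/K}J).$$
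For all sufficiently small $v$, therefore,
$$\mathbb E\ell_v''(U)\ge cJ,\qquad\mathbb E|\ell_v''(U)|+\mathbb E\ell_v'(U)^2\le CJ,\qquad\mathbb E\ell_v'(U)=0.$$
Choose the candidate as follows.

- If $\zeta=2$, take $b\asymp(n\log n)^{-1/(2s+d)}$ and $v\asymp n^{-a'}$, with $a'>0$ small. Then $J\asymp\log n$.
- If $\zeta>2$ and $s<d/(\zeta-2)$, take $v$ small and fixed, and $b\asymp n^{-1/(2s+d)}$.
- If $\zeta>2$ and $s\ge d/(\zeta-2)$, take $v$ small and fixed, and $b^d\asymp n^{2/\zeta-1}$. Then $b^s=O(n^{-1/\zeta})$.

With probability tending to 1, every cube contains $N\asymp nb^d$ points. We condition on which cube contains each point. In all three cases,
$$n^{-a}+b^s=o(\Delta),\qquad\Delta v^{-6}\to0,\qquad v^{-4}(\log n/N)^{1/2}\to0.$$

Expand $P$ in a basis $e$ which is orthonormal for the uniform law on the cube, and divide the criterion by $N$. Throughout the admissible set, its Hessian is $N^{-1}\sum\ell_v''(U_i)e(X_i)e(X_i)^{\mathrm T}+O(\Delta v^{-6})$. By Hoeffding's inequality, with probability tending to 1 and on all cubes, its least eigenvalue is at least $cJ$, and $N^{-1}\sum|\ell_v''(U_i)|\le CJ$.

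The gradient at $P_0$ is then $-\xi+O(Jb^s)$, where $\xi=N^{-1}\sum\ell_v'(U_i)e(X_i)$. The admissible set is convex, so
$$\|\hat P-m\|\le C(|\xi|/J+b^s).$$
With $p=\max(q,2)$ we have $\mathbb E|\xi|^p\le C(J/N)^{p/2}$. For $\zeta=2$ this is a variance bound, and for $\zeta>2$ the summands are bounded. Since $(NJ)^{-1/2}+b^s=O(\rho_n)$, Markov's inequality gives (10).

It remains to check that $(\lambda/n)^{1/\zeta}=O(\rho_n)$. When $\zeta>2$ and $s\ge d/(\zeta-2)$, both $l$ and $|j-j_0|$ are bounded, and hence so is $\lambda$. In every other case $\rho_n$ exceeds $n^{-1/\zeta}$ by a power of $n$. ∎

### 5.4 Proof of Theorem 3

We first use a standard random sign argument. Write $\bar F_t=(F_t+F_{-t})/2$, and let $t=O(n^{-a})$ for some $a\in(0,1)$. Partition $[0,1]^d$ into cubes $C_k$ of side $n^{-3}$. For independent uniform signs $\sigma_k$, put
$$m_\sigma(x)=t\sigma_k\min\{1,n^5\,\mathrm{dist}(x,\partial C_k)\},\qquad x\in C_k.$$
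The Hölder norm of $m_\sigma$ of order $a/10$ is $O(tn^{a/2})$, which tends to 0. With probability tending to 1, the $2n$ design points lie in distinct cubes and satisfy $|m_\sigma(X_i)|=t$. The law of the data, averaged over $\sigma$, is thus within $o(1)$ in total variation of the law under $m=0$ with errors from $\bar F_t$.

Let $\mathbb P_0$ correspond to $m=0$ and an error law $F^0$. Suppose that the band is honest under both $F$ and $F^0$. A band with $\hat r<t/2$ cannot cover both 0 and $m_\sigma$ outside sets of measure $\epsilon$. Since total variation is at most $H$, we obtain

$$\mathbb P_0(\hat r<t/2)\le2\alpha+\sqrt{2n}\,H(F^0,\bar F_t)+o(1).\tag{11}$$

For (ii) it is enough to consider $a<1$. Take $F$ standard normal, $t=2n^{-a}$ and $F^0=\bar F_t$. These laws belong to a fixed class $\mathcal F_K$ and have $\zeta=1$, so (11) proves the claim.

Now let $F$ be as in (i), and let $t\le1/2$. The laws $F$ and $F_{\pm t}$ give mass $O(t^\zeta)$ to $[-2t,2t]$. Outside this interval, Taylor's formula shows that the densities of $F_t$ and $\bar F_t$ differ from $f(u)$ by at most $Ct(1+|u|^{-1})f(u)$ and $Ct^2(1+u^{-2})f(u)$, respectively. Since $\zeta<4$, integration gives
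$$H^2(F,\bar F_t)\le Ct^\zeta,\qquad h^2(t)\le C\Big(t^\zeta+t^2\int_t^1u^{\zeta-3}du\Big).$$
Taking $F^0=F$ and $t=cn^{-1/\zeta}$ in (11), with $c$ small, proves the second assertion of (i).

For the first assertion it remains to obtain the estimation term of $\rho_n$, for which we use Assouad's method. Partition $[0,1]^d$ into cubes whose side $b$ is of order $n^{-1/(\zeta s+d)}$, $(n\log n)^{-1/(2s+d)}$ or $n^{-1/(2s+d)}$, according as $\zeta<2$, $\zeta=2$ or $\zeta>2$. On each cube place a smooth bump of random sign and height $t=cb^s$, which attains this height on nine tenths of the cube.

For small $c$ the resulting functions lie in $\Sigma(s,1)$. By the bound on $h$, changing one sign moves the law of the data by at most $1/10$ in total variation. The expectation of $F_X\{|\hat m-m|\ge t\}$, averaged over the signs, is therefore at least $0.9\times0.9/2$. It is also at most $\epsilon+\alpha+o(1)+\sup_m\mathbb P(\hat r\ge t)$. The supremum thus eventually exceeds $1/5$. ∎

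### 5.5 Proof of Theorem 4

The metric $H$ contracts under convolution, and $H^2$ is convex. In particular, $H^2(F,F*G)\le\int h^2dG$. The function $h$ is even, continuous and subadditive, and it is bounded away from 0 outside each neighbourhood of the origin.

We use the testing theorem of Le Cam (1986, Chapter 16). If two convex sets of densities are at $H$-distance at least $e$, then some test based on $n$ observations has both error probabilities at most $\exp(-ne^2/2)$.

We also need an inequality for mixtures. Let $p_W$ be a density indexed by a random variable $W$, let $W'$ be an independent copy of $W$, and let $\mathbb Ea(W)=0$. Then

$$\int\frac{\{\mathbb E\,a(W)p_W\}^2}{\mathbb E\,p_W}\le4\,\mathbb E\{a(W)^2H^2(p_W,p_{W'})\}.\tag{12}$$

To see this, write $\mathbb E\,a(W)p_W=\mathbb E\,a(W)(\sqrt{p_W}-\sqrt{p_{W'}})(\sqrt{p_W}+\sqrt{p_{W'}})$ and apply the Cauchy–Schwarz inequality.

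Under (i), $h(kt)\le k^{a_1}h(t)$ for small $t$ and some $a_1\in(0,1)$. Iterate this bound, use (6) between successive powers of $k$, and use boundedness of $h$ at large arguments. This gives

$$h(x)\le C(x/t)^{a_1}h(t),\qquad0<t\le1,\ x\ge t.\tag{13}$$

The next lemma shows that spreading the error law is as visible as shifting it. Its proof uses the near invariance of high convolution powers, an idea familiar from random walks (Kaimanovich and Vershik 1983).

**Lemma 2** *Under (6) and (13), $H(F,F*G)\ge c\,h(t)\,G\{|x|\ge t\}$ for all $G$ and $t\in(0,1]$.*

*Proof* Put $\eta=H(F,F*G)$. By (6), fix $\gamma\in(0,1)$ such that $h(x)\le h(u)/4$ whenever $0\le x\le\gamma u$ and $u\le1$. Suppose that $I=[u,(1+\gamma)u]$ has mass $p=G(I)>0$, and let $G_1=G(\cdot\mid I)$. Convexity gives $H(F*G_1,F_u)\le h(u)/4$, so that $H(F,F*G_1)\ge3h(u)/4$.

Let $\pi_j$ be the Poisson probabilities with mean $\kappa\ge1$. Put $\Pi_1=\sum\pi_jG_1^{*j}$ and $P_j=F*G_1^{*j}$. Then
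$$F*\Pi_1=\sum\pi_jP_j,\qquad F*\Pi_1*G_1=\sum\pi_j'P_j,\qquad\pi_j'=j\pi_j/\kappa.$$
Let $W$ have law $(\pi+\pi')/2$, and put $a(j)=(j-\kappa)/(j+\kappa)$, so that $\mathbb Ea(W)=0$. The two mixtures have difference $2\mathbb E\,a(W)P_W$ and sum $2\mathbb EP_W$. By contraction, convexity and (13), $H^2(P_j,P_{j'})\le C|j-j'|^{2a_1}h^2(u)$. Since $\mathbb E(W-\kappa)^4\le C\kappa^2$, (12) yields
$$H^2(F*\Pi_1,F*\Pi_1*G_1)\le\frac{Ch^2(u)}{\kappa^2}\,\mathbb E\{(W-\kappa)^2|W-W'|^{2a_1}\}\le C\kappa^{a_1-1}h^2(u).$$
Fix $\kappa$ so that the right side is at most $h^2(u)/16$.

Let $\Pi$ be the compound Poisson law with rate $\kappa/p$ and jump law $G$. By Poisson thinning, $\Pi_1$ is a convolution factor of $\Pi$. Hence $H(F*\Pi,F*\Pi*G_1)\le h(u)/4$. The triangle inequality and contraction give $H(F,F*G^{*j})\le j\eta$, and convexity then gives $H(F,F*\Pi)\le2\kappa\eta/p$. Therefore
$$3h(u)/4\le H(F,F*G_1)\le4\kappa\eta/p+h(u)/4,$$
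that is, $G(I)\le8\kappa\eta/h(u)$. The same bound holds for $-I$. Summing over $u=t(1+\gamma)^i\le1$ and using (6), we obtain $G\{t\le|x|\le1\}\le C\eta/h(t)$.

Finally, choose $\xi_0>0$ so that the characteristic function of $F$ has modulus at least $1/2$ on $[0,\xi_0]$. The $L_1$ distance between $F$ and $F*G$ is at most $2\eta$, so $\int(1-\cos\xi x)\,dG(x)\le4\eta$ on this interval. Averaging over $\xi$ gives $G\{|x|>1\}\le C\eta\le C\eta/h(t)$. ∎

The second lemma combines moment comparison, as used for smooth mixtures by Heinrich and Kahn (2018), with a weighted analogue of Marchaud's inequality (DeVore and Lorentz 1993).

**Lemma 3** *Assume (6) and (13). For every $\delta>0$ there is $c>0$ such that $H(F*G,F*G')\ge ch(t)$ whenever $t\le1$, $G$ and $G'$ are supported on $[-t,t]$, and $W_1(G,G')\ge\delta t$.*

*Proof* For a smooth positive density $p$, put $I_j(p)=\int(p^{(j)})^2/p$. We first show that, for $j\ge3$ and $R>0$,

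$$I_1(p)\le C_j\Big\{R^{2j-2}I_j(p)+R^{-2}\sup_{|x|\le3R}H^2\big(p,p(\cdot-x)\big)\Big\}.\tag{14}$$

By scaling we may take $R=1$. On an interval of length 3, let $M=\sup p$ and $D=\sup|p'|+\sup|p''|$, and let $y$ be the mean of $\sqrt p$. Let $E^2$ be the integral of $(p^{(j)})^2/p+(\sqrt p-y)^2$ over the interval. Both $p^{(j)}$ and $p-y^2$ have $L_2$ norm at most $2\sqrt ME$ there. Sobolev's inequality gives $D\le C\sqrt ME$.

If $D\le M/6$, then $p\ge M/2$ and $(p')^2/p\le2D^2/M$. Otherwise we argue as in Glaeser (1963). From a point of the middle third, move a distance $|p'|/D\le1$ in the direction of decrease. Taylor's formula and positivity give $(p')^2/p\le2D\le12D^2/M$. In either case $(p')^2/p\le CE^2$ on the middle third. Now sum over integer translates of the interval, writing $\int(\sqrt p-y)^2=\frac16\iint\{\sqrt{p(u)}-\sqrt{p(u')}\}^2du\,du'$. This proves (14).

Let $\omega(x)=1/(\pi\cosh x)$, $\omega_r=r^{-1}\omega(\cdot/r)$ and $p=f*\omega_r$, where $r\le1$. Cauchy's estimate gives $|\omega^{(j)}|\le Cj!\,\omega$. Apply (12) with $W\sim\omega$, $p_W=f(\cdot-rW)$ and $a=\omega^{(j)}/\omega$. By (6) and (13),

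$$I_j(p)^{1/2}\le Cj!\,r^{-j}h(r),\qquad j\ge1.\tag{15}$$

For a reverse bound, put $\tilde p=p*\omega_r*\omega_r$. Since $|\omega'|\le\omega$, the Cauchy–Schwarz inequality gives $I_{j+2}(\tilde p)\le r^{-4}I_j(p)$. Also $H(f,\tilde p)\le Ch(r)$, and $h(u)\le2H(f,\tilde p)+uI_1(\tilde p)^{1/2}/2$. For $R\le1$, (14) now gives
$$h(u)\le C_j\{h(r)+uR^{j+1}r^{-2}I_j(p)^{1/2}+(u/R)h(R)\}.$$
Take $u=Lr$ and $R=L^2r$. By (6) and (13), the first and last terms together are at most $C_j(L^{-a_0}+L^{a_1-1})h(u)$. This is below $h(u)/2$ for a large fixed $L$. Hence, for all sufficiently small $r$,

$$I_j(p)^{1/2}\ge c_jr^{-j}h(r).\tag{16}$$

Suppose that the lemma fails along a sequence $(t,G,G')$. Along a subsequence, $t$ converges and the laws rescaled to $[-1,1]$ have distinct weak limits. If $\lim t>0$, then two distinct compactly supported laws have the same convolution with $F$. This is impossible, since their characteristic functions would agree near 0. Hence $t\to0$.

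Let $\gamma_l$ be the difference between the $l$th moments of the rescaled laws, so that $|\gamma_l|\le2$. Let $j$ be the least $l$ for which $\lim\gamma_l\ne0$. Take $r=\Lambda t$ with $\Lambda\ge2$. Then
$$p*(G-G')=\sum_{l\ge1}(-t)^l\gamma_lp^{(l)}/l!.$$
By (15) and (16), the norm of this function in $L_2(1/p)$ is at least
$$h(r)\{c\Lambda^{-j}-C\Lambda^{-j-1}-o(1)\},$$
where $c$ and $C$ do not depend on $\Lambda$. For a large fixed $\Lambda$, this is eventually at least a positive multiple of $h(t)$. Since $p*G\le3p$ and $p*G'\le3p$, we conclude that
$$H(F*G,F*G')\ge H(p*G,p*G')\ge ch(t),$$
a contradiction. ∎

*(i) implies (ii).* For dyadic $t\le1$, Lemma 2 places the convex set $\mathcal P_t=\{F*G:G\{|x|>t\}\ge\epsilon\}$ at distance at least $2e_t$ from $F$, where $e_t=c\epsilon h(t)$. The convex set $\{F*G:\int h^2dG\le e_t^2\}$ lies within $e_t$ of $F$. Test between these sets at every such $t$ with $ne_t^2\ge\lambda$. By (6), the error probabilities sum to at most $\alpha$ when $\lambda$ is a large constant.

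Let $\hat r$ be the least $t$ at which $\mathcal P_t$ is rejected, or $\infty$ if there is none. Suppose that no test errs. Then $Q(\hat r)\le\epsilon$. Moreover $\hat r\le t^*$, the least dyadic $t\le1$ with $e_t^2\ge\max(\lambda/n,\int h^2dG)$. Hence $h(\hat r)\le Ch(t^*)\le2Ch(t^*/2)$, and minimality of $t^*$ gives the required bound. If $t^*$ does not exist, the bound holds because $h\le\sqrt2$.

*(i) implies (iii).* Cover the laws on $[-t,t]$ by $W_1$-balls of radius $\delta t/8$, whose number depends only on $\delta$. If two centres are at least $\delta t/2$ apart, Lemma 3 separates the convolutions of the two balls with $F$ by $ch(t)$. These sets are convex, and we test between them. Let $\hat G$ be the centre of any ball which loses no test. With probability at least $1-C\exp\{-cnh^2(t)\}$, a fixed ball containing $G$ wins all its tests. On this event $W_1(\hat G,G)\le\delta t$.

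*Each of (ii) and (iii) implies (i).* Suppose that (i) fails, and fix $k$. Put $y_j=\sqrt{f(\cdot-jt)}$ and $D_j=y_{j+1}-y_j$, so that $\|D_j\|_2=h(t)$. Along some sequence $t\to0$ we have $h(2kt)/h(t)\to2k$, and hence
$$\sum_{-k\le j<l<k}\|D_j-D_l\|_2^2=4k^2h^2(t)-h^2(2kt)=o(h^2(t)).$$
Thus $y_j=y_0+jD_0+o(h(t))$ in $L_2$ for $|j|\le k$. As $y_{\pm k}\ge0$, it follows that $\|(k|D_0|-y_0)_+\|_2=o(h(t))$.

The square root of the density of $\bar F_t$ is $(y_0^2+D_0^2)^{1/2}+o(h(t))$ in $L_2$. Considering separately the set where $y_0\ge k|D_0|/2$ and its complement, we find
$$0\le(y_0^2+D_0^2)^{1/2}-y_0\le k^{-1}|D_0|+2k^{-1}(k|D_0|-y_0)_+.$$
Therefore $H(F,\bar F_t)\le\{1/k+o(1)\}h(t)$. Since $k$ is arbitrary, there are sequences $t\to0$ and $n\to\infty$ with $nh^2(t)\to\infty$ and $nH^2(F,\bar F_t)\to0$.

Along these sequences no test distinguishes $g=0$ from $g=\pm t$ with equal probabilities. An estimator as in (iii), with $\delta=1/4$, would distinguish them. So would a radius as in (ii). With probability at least $1-\alpha>1/2$, it satisfies $\hat r<t$ in the first case, by (6), and $\hat r\ge t$ in the second. Both (ii) and (iii) therefore fail. ∎
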